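# Following Curved Regularized Solution Paths to Third Order, for Every Convex Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset showed that one Newton step per value of the regularization parameter, on a grid of spacing $\epsilon$, tracks a smooth solution path to within $O(\epsilon^2)$ at the grid values. We show that the same number of Hessian evaluations gives error $O(\epsilon^3)$ along the whole path, for an arbitrary convex penalty and any number of kinks. With $1+\alpha$ evaluations per grid value, for any fixed $\alpha>0$, the error at the grid values is $O(\epsilon^7)$. A variant that evaluates only gradients along the path attains $O(\epsilon^2)$ and $O(\epsilon^3)$, respectively. The bounds involve an effective dimension $d$ in place of the number of predictors. We also prove a matching lower bound: the best whole-path error attainable from $N$ Hessian evaluations has order $N^{-2}\min(1,d/N)$.

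## 1 Introduction

For observations $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^p$, consider the penalized fits

$$\hat\beta(\lambda)=\arg\min_\beta F_\lambda(\beta),\qquad F_\lambda=C+\lambda J,\qquad C(\beta)=\sum_i c_i(\beta'x_i).\tag{1}$$

Here $c_i$ is the convex loss of observation $i$, and $J$ is a convex penalty. We want to approximate the path $\hat\beta$ on an interval $\Lambda=[\lambda_0,\lambda_{\max}]\subset(0,\infty)$ while evaluating the loss as few times as possible.

Rosset [13] takes one Newton step at each of $N$ values of $\lambda$, spaced $\epsilon$ apart. When loss and penalty have bounded third derivatives, he proves an $O(\epsilon^2)$ error bound at these values. For smooth penalties, Zhu and Liu [17] and Liu and Grigas [7] give guarantees on the whole interval, the latter of order $N^{-2}$. If the path itself has many derivatives, much faster rates follow from higher order continuation [1] or from polynomial expansion of the path [3].

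Many penalties in use, including the $l_1$ norm, the elastic net and the nuclear norm, produce paths with kinks. One can try to locate the kinks [12], but there may be exponentially many [8]. The grid methods of [5, 8, 9] avoid this. They obtain an objective gap of $O(N^{-2})$ from $N$ solved problems, which corresponds to a distance of $O(N^{-1})$. The strongest result we know for non-smooth paths is the Euler–Newton method of Dontchev, Krastanov, Rockafellar and Veliov [4], whose error is $O(\epsilon^4)$ at the grid values.

A non-smooth path can turn in any direction, so extrapolating it is of limited use. We exploit the structure of the loss instead. In (1), the derivatives of $C$ change slowly in directions in which the data have little variance. The next higher derivative can therefore be kept up to date by probing one direction per step on average. This leads to our main result:

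> With $N$ evaluations of the gradient and Hessian, the path can be followed to within $O(d/N^3)$ at every $\lambda$, whatever the convex penalty. For $N\ge d$, no method has a better worst-case error.

The effective dimension $d$ can always be taken to be at most $p$. It equals 1 for logistic regression with predictors in the unit ball. If constants may depend freely on $p$, Taylor models of any order can be built by exhaustive finite differences, so uniformity in $p$ is an essential part of the statement. We claim no improvement on [1, 3] for paths known to be highly smooth.

Section 2 describes the algorithms, and section 3 applies them to logistic regression. Section 4 proves the closeness theorem and the lower bound. Section 5 discusses extensions.

## 2 Path following algorithm

Fix an integer $k\ge1$. An *evaluation* returns $C$ and its derivatives up to order $k$ at one point. The setting of [13] is $k=2$, while $k=1$ gives a gradient method. Vector norms are Euclidean, and the norm of a multilinear form is its supremum over unit vectors. We write $T[v]^j$ for $T[v,\dots,v]$, and $\|v\|_S^2=v'Sv$.

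The penalty is any proper closed convex function, so constraints are allowed. We assume that $C$ is convex and that $\hat\beta(\lambda)$ exists. For some $M\ge1$ and $d\ge1$, with $B_\lambda$ the closed ball of radius $1/M$ around $\hat\beta(\lambda)$, we require the following for all $\lambda\in\Lambda$.

- **(R1)** The path is $M$-Lipschitz, and $\lambda_{\max}-\lambda_0\le M$.
- **(R2)** $F_\lambda(\beta)-F_\lambda(\hat\beta(\lambda))\ge\|\beta-\hat\beta(\lambda)\|^2/M$ on $B_\lambda$.
- **(R3)** $C$ has $k+2$ continuous derivatives near $B_\lambda$. A fixed, known matrix $S\succeq0$ with $\|S\|\le M$ and $\operatorname{tr}S\le Md$ satisfies, for $\beta\in B_\lambda$ and $j\in\{k+1,k+2\}$,

$$|\nabla^jC(\beta)[v_1,\dots,v_j]|\le\|v_1\|_S\,\|v_2\|_S\prod_{i=3}^j\|v_i\|.\tag{2}$$

For the loss in (1), the Cauchy–Schwarz inequality gives (2) with a weighted Gram matrix:

$$S=\sum_i m_i\,x_ix_i',\qquad m_i\ge\max_{j\in\{k+1,k+2\}}\|x_i\|^{j-2}\sup_{\lambda,\ \beta\in B_\lambda}|c_i^{(j)}(\beta'x_i)|.\tag{3}$$

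This is our only use of the additive form of $C$.

Let $\epsilon=(\lambda_{\max}-\lambda_0)/N$ and $\lambda_t=\lambda_0+t\epsilon$. Set

$$r=2M^2/N,\qquad q=\lceil4d\rceil,\qquad \gamma=3(k+2)Mqr,\qquad h=r/\sqrt N .$$

**The step.** Given a point $b$ and an estimate $T$ of $\nabla^{k+1}C(b)$, let $\operatorname{Step}(b,T,\lambda)=b+v$, where $v$ minimizes

$$\sum_{j=0}^k\frac{\nabla^jC(b)[v]^j}{j!}+\frac{T[v]^{k+1}}{(k+1)!}+\gamma\|v\|^{k+1}+\lambda J(b+v)\quad\text{over }\|v\|\le r.\tag{4}$$

Lemma 4 below shows that this problem is convex whenever we use it.

**The estimate.** Let $Q_l$ project onto the eigenvectors of $S$ with eigenvalue at most $M2^{-l}$, so that $Q_0=I$. Let $P_l=Q_l-Q_{l+1}$, and let $U_l$ be an orthonormal basis of the range of $P_l$. Let $L$ be the least nonnegative integer with $q2^L>N$. For vectors $v_0,\dots,v_k$, define the list of $k$ vectors

$$w^{l,a}=(Q_{l+1}v_0,\dots,Q_{l+1}v_{a-1},\,Q_lv_{a+1},\dots,Q_lv_k).$$

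Replacing $Q_l$ by $Q_{l+1}$ one argument at a time shows that every symmetric form $T$ satisfies

$$T[v_0,\dots,v_k]=T[Q_Lv_0,\dots,Q_Lv_k]+\sum_{l<L}\sum_{a=0}^kT[P_lv_a,w^{l,a}].\tag{5}$$

We drop the first term. In the others, we replace each slice $T[e,\cdot]$ by a stored finite difference $H_e$:

$$T_t[v_0,\dots,v_k]=\sum_{l<L}\sum_{a=0}^k\sum_{e\in U_l}(e'v_a)\,H_e[w^{l,a}].\tag{6}$$

Each slice is refreshed at a rate proportional to its eigenvalue, up to a factor of two.

**Algorithm 1** *Path following with staggered derivative updates*

1. Set $\beta_0=\hat\beta(\lambda_0)$.
2. For $t=0,\dots,N-1$:

   (a) Evaluate at $\beta_t$.

   (b) For each $l<L$ such that $q2^l$ divides $t$, and each $e\in U_l$, evaluate at $\beta_t+he$ and set
   $$H_e=\big(\nabla^kC(\beta_t+he)-\nabla^kC(\beta_t)\big)/h.$$

   (c) Form $T_t$ by (6). Define $\tilde\beta(\lambda)=\operatorname{Step}(\beta_t,T_t,\lambda)$ for $\lambda\in[\lambda_t,\lambda_{t+1}]$.

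   (d) Set $\beta_{t+1}=\operatorname{Step}(\beta_t,T_t,\lambda_{t+1})$.

At an endpoint shared by two intervals, either definition of $\tilde\beta$ may be used. Computing $\tilde\beta(\lambda)$ requires no further access to the data.

### 2.1 Refinement at prescribed values

One more evaluation at $\tilde\beta(\lambda)$ gives a much more accurate answer for that $\lambda$.

**Algorithm 2** *Refined solutions at $N_1$ prescribed values, with overhead $\alpha\in(0,1)$*

1. Run Algorithm 1 with $N=\lfloor\alpha N_1/2\rfloor$.
2. For each prescribed $\lambda\in[\lambda_t,\lambda_{t+1}]$, evaluate at $\tilde\beta(\lambda)$ and return $\beta^*(\lambda)=\operatorname{Step}(\tilde\beta(\lambda),T_t,\lambda)$.

### 2.2 Computational considerations

Algorithm 1 makes at most $2N$ evaluations (Lemma 2). Running it on a grid twice as coarse therefore stays within the budget of [13]. Algorithm 2 makes at most $(1+\alpha)N_1$ evaluations.

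Suppose $n\ge p$, and count a scalar derivative of $c_i$ as one operation. Forming and diagonalizing $S$ costs $O(np^2)$, once. The evaluations cost $O(np^2/\epsilon)$ for $k=2$, as in [13], and $O(np/\epsilon)$ for $k=1$. These counts exclude the subproblems (4), whose cost depends on $J$ and $p$ but not on $n$. We assume they are solved exactly. At most $\min(p,N)$ slices are in use at any step.

Rosset [13, section 5] suggests updating the Hessian only occasionally, and observes that his guarantee would then be lost. The case $k=1$ shows how to keep it. That method updates at most one Hessian column per step on average, in the eigenbasis of $S$, and its error is still $O(\epsilon^2)$.

### 2.3 Connection to methods from numerical analysis

Several ingredients have precedents. Schnabel and Frank [14] add an estimated higher order term to Newton's model. Making a Taylor model convex by adding $\gamma\|v\|^{k+1}$ is due to Nesterov [11]. Partial and delayed Hessian updates appear in Karmarkar's method [6] and in lazy Newton methods [2]. Trading resolution in $\lambda$ against resolution in the spectrum follows the principle of Smolyak's sparse grids [16]. Our contribution is the schedule in step 2(b), its error bound without logarithmic loss (Lemma 3), and the proof that the resulting rate is optimal.

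## 3 Example: penalized logistic regression

Take $C(\beta)=\frac1n\sum_i\log(1+\exp\{-y_i\beta'x_i\})$ with $y_i=\pm1$ and $\|x_i\|\le1$. The second, third and fourth derivatives of $\log(1+e^{-u})$ are at most $1/4$ in absolute value. Hence (2) holds for $k=1,2$ with $S=\frac1n\sum_ix_ix_i'$. Since $\operatorname{tr}S\le1$, we can take $d=1$. Since $\|\nabla C\|\le1$, (R1) follows from (R2) after enlarging $M$ (see section 4.1).

**Penalties with a ridge term.** Let $J=\frac12\|\beta\|^2+J_1$ with $J_1$ any proper closed convex function. This includes the elastic net and its group, fused and nuclear norm versions. Then $F_\lambda$ is $\lambda_0$-strongly convex, so $M$ depends only on $\Lambda$. The constants in our bounds are the same for every $n$, every $p$, every data set and every $J_1$.

**The $l_1$ penalty.** Let $J=\|\beta\|_1$, with $p>n$ allowed, and put $\mathcal A(\lambda)=\{j:|\nabla C(\hat\beta(\lambda))_j|=\lambda\}$. Assume that for each $\lambda$ the columns of the design matrix $X$ indexed by $\mathcal A(\lambda)$ are linearly independent. The solution is then unique, and hence continuous in $\lambda$.

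Fix $\lambda_*$ and let $\mathcal A=\mathcal A(\lambda_*)$. For $\lambda$ near $\lambda_*$, the optimality conditions outside $\mathcal A$ have slack at least some $s>0$. So there are $a_1,a_2>0$ such that, for $\|v\|\le1$,

$$F_\lambda(\hat\beta(\lambda)+v)-F_\lambda(\hat\beta(\lambda))\ge a_1\|Xv\|^2+s\|v_{\mathcal A^c}\|_1\ge a_2\|v\|^2.$$

Compactness of $\Lambda$ gives (R2). In this case $M$ also depends on the data.

In both cases Theorem 1 gives the following errors, for a grid of spacing $\epsilon$ and fixed $\alpha$.

| Evaluations return | At every $\lambda$, with one evaluation per grid value | At grid values, with $1+\alpha$ evaluations per value |
|---|---|---|
| gradient | $O(\epsilon^2)$ | $O(\epsilon^3)$ |
| gradient and Hessian | $O(\epsilon^3)$ | $O(\epsilon^7)$ |

## 4 Theoretical closeness result

**Theorem 1** *Assume (R1)–(R3). Put $A=15(k+2)^2M^2d$, and let $N\ge4M^2A$. Then Algorithm 1 makes at most $2N$ evaluations, and for every $\lambda\in\Lambda$,*

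$$\|\tilde\beta(\lambda)-\hat\beta(\lambda)\|\le Ar^{k+1},\qquad F_\lambda(\tilde\beta(\lambda))-F_\lambda(\hat\beta(\lambda))\le A^2r^{2k+2}/M,$$

*where $r=2M^2/N$. The refined solutions satisfy*

$$\|\beta^*(\lambda)-\hat\beta(\lambda)\|\le A^{k+1}r^{k^2+k+1}.$$

*For $k=2$ the three bounds are $O(dN^{-3})$, $O(d^2N^{-6})$ and $O(d^3N^{-7})$, with constants depending only on $M$.*

**Proof** The condition on $N$ says that $Ar\le1/2$. In particular $2r\le1/M$. We use three lemmas, which bound the number of probes, the error of $T_t$ and the error of one step.

**Lemma 2** *Step 2(b) makes at most $N$ evaluations in total. In particular $\sum_{l<L}|U_l|\le N$.*

*Proof.* For $l<L$ we have $q2^l\le N$, so block $l$ is refreshed $\lceil N/(q2^l)\rceil\le2N/(q2^l)$ times. Its eigenvalues exceed $M2^{-l-1}$. The total is therefore at most

$$\frac{2N}q\sum_{l<L}2^{-l}|U_l|\le\frac{4N\operatorname{tr}S}{qM}\le N.$$

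Every block with $l<L$ is refreshed at $t=0$, which gives the second claim. ∎

**Lemma 3** *If $\|\beta_s-\hat\beta(\lambda_s)\|\le r$ for all $s\le t$, then*

$$\|T_t-\nabla^{k+1}C(\beta_t)\|\le(3k+4)Mqr\le\gamma-2Mr.$$

*Proof.* Fix unit vectors $v_0,\dots,v_k$, and compare (6) with (5) for $T=\nabla^{k+1}C(\beta_t)$. There are three sources of error.

*The dropped term.* By (2), it is at most $M2^{-L}\le Mq/N\le Mqr$.

*Finite differences.* Suppose $H_e$ was computed at step $s$. The ball of radius $r$ around $\beta_s$ lies in $B_{\lambda_s}$, where $\|\nabla^{k+2}C\|\le M$. Thus $\|H_e-\nabla^{k+1}C(\beta_s)[e,\cdot]\|\le Mh$. There are at most $N$ orthonormal vectors $e$, so $\sum_e|e'v_a|\le\sqrt N$. Replacing all finite differences by exact slices therefore changes (6) by at most $(k+1)\sqrt NMh=(k+1)Mr$.

*Age of the slices.* Block $l$ was last refreshed at a step $s$ with $t-s<q2^l$. Each edge of the polygon $\beta_s,\dots,\beta_t$ has length at most $r$ and lies in one of the balls $B_\lambda$. Integrating (2) with $j=k+2$ along this polygon gives

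$$\Big|\big(\nabla^{k+1}C(\beta_t)-\nabla^{k+1}C(\beta_s)\big)[P_lv_a,w^{l,a}]\Big|\le q2^lr\,\|Q_lv_a\|_S\,\|Q_lv_{\bar a}\|_S,\tag{7}$$

where $\bar a$ is the smallest index other than $a$. Here we used that the projectors commute with $S$, so that $\|P_lv\|_S$ and $\|Q_{l+1}v\|_S$ are at most $\|Q_lv\|_S$.

Let $(\sigma_j,u_j)$ be the eigenpairs of $S$. For a unit vector $v$,

$$\sum_{l\ge0}2^l\|Q_lv\|_S^2=\sum_{j:\,\sigma_j>0}\sigma_j(u_j'v)^2\sum_{l\ge0:\ 2^l\le M/\sigma_j}2^l\le2M.$$

By Cauchy–Schwarz, the sum of (7) over $l$ is at most $2Mqr$ for each $a$.

The three errors add up to at most $Mqr+(k+1)Mr+2(k+1)Mqr\le(3k+4)Mqr$. ∎

**Lemma 4** *Suppose that $\delta=\|b-\hat\beta(\lambda)\|\le r$ and $\|T-\nabla^{k+1}C(b)\|\le\gamma-Mr$. Then (4) is a convex problem, and $b^+=\operatorname{Step}(b,T,\lambda)$ satisfies*

$$\|b^+-\hat\beta(\lambda)\|\le Ar\delta^k,\qquad F_\lambda(b^+)-F_\lambda(\hat\beta(\lambda))\le(Ar\delta^k)^2/M.$$

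*Proof.* The feasible ball contains $\hat\beta=\hat\beta(\lambda)$ and lies in $B_\lambda$. A minimizer exists because $J$ is closed. Write the objective of (4) as $F_\lambda+E$, where

$$E(b+v)=E_0(b+v)+\gamma\|v\|^{k+1}$$

and $E_0$ is the difference between the first two terms of (4) and $C$.

The derivatives of $E_0$ up to order $k$ vanish at $b$. Its derivative of order $k+1$ is the symmetrization of $T$ minus $\nabla^{k+1}C$, which has norm at most $\gamma$ on the ball. Therefore

$$\|\nabla E_0\|\le\gamma\|v\|^k,\qquad\|\nabla^2E_0\|\le\gamma\|v\|^{k-1}.$$

The Hessian of $\|v\|^{k+1}$ is at least $(k+1)\|v\|^{k-1}I$. So $E$ is convex on the ball, and hence so is (4). Moreover $\|\nabla E(\hat\beta)\|\le\eta:=(k+2)\gamma\delta^k$.

Using in turn (R2), the optimality of $b^+$ and the convexity of $E$, we get

$$\frac{\|b^+-\hat\beta\|^2}M\le F_\lambda(b^+)-F_\lambda(\hat\beta)\le E(\hat\beta)-E(b^+)\le\eta\,\|b^+-\hat\beta\|.$$

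The distance is thus at most $M\eta$, and the gap at most $M\eta^2$. Since $q\le5d$, we have $M\eta\le Ar\delta^k$. ∎

To prove the theorem, we show by induction that $\|\beta_t-\hat\beta(\lambda_t)\|\le r/2$. This holds for $t=0$. Suppose it holds up to $t$, and let $\lambda\in[\lambda_t,\lambda_{t+1}]$. By (R1),

$$\|\beta_t-\hat\beta(\lambda)\|\le r/2+M\epsilon\le r.$$

Lemmas 3 and 4 give both bounds for $\tilde\beta(\lambda)$. At $\lambda=\lambda_{t+1}$ the distance is at most $Ar^{k+1}\le r/2$, which completes the induction.

For the refinement, $\tilde\beta(\lambda)$ is within $r$ of $\beta_t$, so Lemma 3 gives $\|T_t-\nabla^{k+1}C(\tilde\beta(\lambda))\|\le\gamma-Mr$. Apply Lemma 4 with $b=\tilde\beta(\lambda)$ and $\delta\le Ar^{k+1}$. ∎

### 4.1 Required regularity conditions

We require no derivatives of the penalty. For $k=1$ we use three derivatives of the loss, as [13] does, and for $k=2$ we use four. Bounded derivatives always give (R3) with $S=MI$ and $d=p$, and (3) can give a much smaller $d$. Condition (R2) is weaker than local strong convexity.

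The Lipschitz property in (R1) follows from (R2), after enlarging $M$, whenever $\|\nabla C(\hat\beta(\lambda))\|\le\Gamma\lambda$ on $\Lambda$. Indeed, $-\nabla C(\hat\beta(\mu))/\mu$ is a subgradient of $J$ at $\hat\beta(\mu)$. So $F_\lambda$ has a subgradient there of norm at most $\Gamma|\lambda-\mu|$. With $\Delta=\|\hat\beta(\mu)-\hat\beta(\lambda)\|$, convexity and (R2) give

$$\Delta\min(\Delta,1/M)/M\le F_\lambda(\hat\beta(\mu))-F_\lambda(\hat\beta(\lambda))\le\Gamma|\lambda-\mu|\,\Delta.$$

Thus $\Delta\le M\Gamma|\lambda-\mu|$ for nearby $\lambda$ and $\mu$, and hence for all of them.

### 4.2 Optimality of the rate

Consider any method that is given $J$, $S$ and $\hat\beta(\lambda_0)$, makes $N$ evaluations at adaptively chosen points, and then outputs a path. Its other computations are unrestricted.

**Theorem 5** *There is an absolute constant $M$, and for each $k$ there are $c,N_0>0$, such that the following holds for $N\ge N_0$ and $1\le d\le N$.*

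*(a) For every method, possibly randomized, there is a problem satisfying (R1)–(R3), with $p=2N+1$ and an infinitely differentiable convex loss, on which the maximal error over $\Lambda$ is at least $c\,dN^{-k-1}$ with probability at least $2/5$.*

*(b) If $k=2$ and the method is deterministic, the loss can be taken to be a weighted exponential loss $\sum_iw_i\exp(-\beta'x_i)$ with $w_i>0$.*

**Proof** We build a penalty that sends the path on $2N$ short excursions in orthogonal directions. We then change the loss in directions the method has not examined. Hiding information in this way is the resisting oracle technique of [10]. The Gaussian conditioning in (a) follows its use for matrices in [15].

Let $m=2N$ and write $\beta=(\tau,z)\in\mathbb R\times\mathbb R^m$. Let $e_1,\dots,e_m$ be the coordinate vectors of $\mathbb R^m$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. With $\tau_j=1+(j-\frac12)/m$, define

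$$J(\tau,z)=\frac{\tau^2+\|z\|^2}2-\frac\theta{m^2}\sum_{j=1}^m\chi\big(m(\tau-\tau_j)\big)\sin(mz_j).$$

The summands have disjoint supports. So a small absolute constant $\theta\in(0,\frac12]$ ensures $\frac12I\preceq\nabla^2J\preceq\frac32I$. Let $a>0$ solve $a=\theta\cos a$, and set

$$\Lambda=[e^{-2}/2,\ e^{-1}],\qquad\mu_j=e^{-\tau_j}/\tau_j\in\Lambda,\qquad S=\operatorname{diag}\big(1,\tfrac dNI_m\big).$$

Let $0<\nu\le1/150$ be a constant, to be chosen depending only on $k$. Call a smooth convex function $D$ on $\mathbb R^m$ *admissible* if $\nabla D(0)=0$ and its derivatives of orders $2,\dots,k+2$ have norm at most $\nu d/N$ on the unit ball. We use the losses $C=e^{-\tau}+D(z)$.

**Lemma 6** *For admissible $D$, conditions (R1)–(R3) hold with an absolute $M$, and $\hat\beta(\lambda_0)=(2,0)$. Moreover $\hat\beta(\mu_j)=(\tau_j,z)$, where*

$$\|mz/a-e_j\|\le30\nu.\tag{8}$$

*If $z_+$ and $z_-$ correspond in this way to admissible $D_+$ and $D_-$ and the same $j$, then*

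$$\|z_+-z_-\|\ge\|\nabla(D_+-D_-)(z_+)\|.\tag{9}$$

*Proof.* The objective is $(\lambda_0/2)$-strongly convex, which gives (R2). Multiply the stationarity equation in $z$ by $z$, and use $z'\nabla D(z)\ge0$. This gives $\|z\|\le\theta/m$ along the path. Also $\tau\ge1$ along the path, because $\lambda\,\partial_\tau J=\lambda\tau<e^{-\tau}$ when $\tau<1$.

For $M\ge3$, the balls $B_\lambda$ therefore lie in $\{\tau\ge0,\ \|z\|\le1\}$. There (2) follows from admissibility and Cauchy–Schwarz. We also have $\|S\|\le1$ and $\operatorname{tr}S\le3d$. Since $\|\nabla C\|\le1$ along the path, section 4.1 gives (R1).

The point $(2,0)$ is stationary at $\lambda_0$. At $\mu_j$, the stationarity equation in $\tau$ holds at $\tau_j$ for every $z$, because $\chi$ is even. So the solution is $(\tau_j,z)$, where $z$ minimizes $D+\mu_jJ(\tau_j,\cdot)$. The minimizer of $J(\tau_j,\cdot)$ is $z^0=ae_j/m$. Strong convexity gives

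$$\|z-z^0\|\le2\|\nabla D(z^0)\|/\mu_j\le30\nu a/m,$$

which is (8).

Finally, the gradient of $D_-+\mu_jJ(\tau_j,\cdot)$ is Lipschitz on the unit ball with constant $\nu+\frac32\mu_j\le1$. It vanishes at $z_-$ and equals $\nabla(D_--D_+)(z_+)$ at $z_+$. This gives (9). ∎

*Part (a).* Below, $K_i$ and $\kappa_i$ are positive constants depending only on $k$. Let $g$ be a tensor of order $k+1$ on $\mathbb R^m$ with independent standard normal entries. A union bound over a $1/(2k+2)$-net of the sphere in each argument shows that $\|g\|\le K_1\sqrt m$ with probability at least $0.99$. Call such a tensor *good*.

Fix a smooth function $\omega$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$D_g(z)=\frac{\nu d}{2N}\left(\frac{\|z\|^2}2+\frac{\omega(\|z\|^2)\,g[z]^{k+1}}{K_2\sqrt m}\right).$$

Choose $K_2$ so that, for good $g$, the derivatives of orders $2,\dots,k+2$ of the last fraction have norm at most 1 everywhere. Then $D_g$ is admissible for good $g$.

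Fix the method's random seed and run it with $D=D_g$. On inadmissible inputs, let it act arbitrarily within its budget. Let $\Pi_i$ project onto the orthogonal complement of the $z$-components of its first $i$ query points, and put $g_i=g[\Pi_i\cdot,\dots,\Pi_i\cdot]$.

The polynomial $g_i[z]^{k+1}$ vanishes at those $i$ points, together with its first $k$ derivatives. So the first $i$ answers, and hence $\Pi_{i+1}$, are determined by the history $(\Pi_s,\,g-g_s)_{s\le i}$. Conditionally on this history, $g_i$ is a standard Gaussian tensor on the range of $\Pi_i$. This follows by induction, since $g_{i+1}$ and $g_i-g_{i+1}$ are orthogonal projections of $g_i$ onto complementary subspaces fixed by the history.

Consequently $g^+=g$ and $g^-=g-2g_N$ have the same law, and they lead to the same output.

Since $\operatorname{tr}\Pi_N\ge N=m/2$, the history determines an index $j$ with $\|\Pi_Ne_j\|^2\ge1/2$. Let $u=\Pi_Ne_j/\|\Pi_Ne_j\|$ and $G(z)=g_N[z]^{k+1}$. Take an orthonormal basis of the range of $\Pi_N$ that starts with $u$. In this basis, the coordinates of $\nabla G(u)$ are conditionally independent centered normal variables of variance at least 1. For large $N$ it follows that, with probability at least $0.99$,

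$$\|\nabla G(e_j)\|=\|\Pi_Ne_j\|^k\,\|\nabla G(u)\|\ge2^{-k/2-1}\sqrt N.$$

With probability at least $0.97$, this inequality holds and both $g^\pm$ are good. On that event $\|g_N\|\le K_1\sqrt m$, so $\nabla G$ is $K_3\sqrt m$-Lipschitz on the ball of radius 2. Let $z_\pm$ be the solutions at $\mu_j$ for $D_{g^\pm}$. If $\nu$ is small enough in terms of $k$, then (8) and the homogeneity of $G$ give

$$\|\nabla G(z_+)\|\ge\kappa_1\sqrt m\,m^{-k}.$$

On the unit ball, $D_{g^+}-D_{g^-}=\nu d\,G/(NK_2\sqrt m)$. So (9) gives $\|z_+-z_-\|\ge\kappa_2\,dN^{-k-1}$.

The common output at $\mu_j$ misses one of the two solutions by at least half this distance. Since $g^+$ and $g^-$ have the same law, with probability at least $0.97/2$ the tensor $g$ is good and the error is at least $\frac12\kappa_2\,dN^{-k-1}$. Averaging over the seed and applying Fubini's theorem yields one good $g$ as required.

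*Part (b).* Let $x$ be uniform on the unit sphere of $\mathbb R^m$, and put $w=\nu d/15$. Run the method with $D_0(z)=w\,\mathbb Ee^{-x'z}$. Let $V$ be an $N$-dimensional subspace containing the $z$-components of all its queries, and let $\Pi$ project onto $V^\perp$. Choose $j$ with $\|\Pi e_j\|^2\ge1/2$. Take an orthonormal basis $u_1,\dots,u_N$ of $V^\perp$ with $u_1=\Pi e_j/\|\Pi e_j\|$.

Write $\xi=x-\Pi x$ and $\rho=(1-\|\xi\|^2)^{1/2}$. Given $\xi$, the vector $\Pi x$ has mean zero and covariance $\rho^2\Pi/N$. Independently of $x$ and of each other, let $\iota$ be uniform on $\{1,\dots,N\}$, and let $\zeta$ equal $2$ with probability $1/5$ and $-1/2$ otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$.

Set $x^+=\xi+\rho\zeta u_\iota$, and obtain $x^-$ from $x^+$ by reversing its $u_1$-coordinate. Given $\xi$, the vectors $x$, $x^+$ and $x^-$ have the same first two moments. Hence the functions

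$$D_\pm(z)=w\,\mathbb E\exp(-z'x^\pm)$$

have the same value, gradient and Hessian as $D_0$ at every point of $V$.

We need this agreement only at the queries and at the origin. It then involves finitely many integrals of continuous functions of $\xi$. By Carathéodory's theorem, we can replace the law of $\xi$ by a finitely supported law on the unit ball of $V$ that preserves these integrals and $\mathbb E\rho^2=1/2$. The two losses $e^{-\tau}+D_\pm(z)$ are now finite weighted exponential losses, and the method gives the same output on both.

We have $\mathbb Ex^\pm=0$, $\mathbb Ex^\pm(x^\pm)'=I/m$ and $\|x^\pm\|\le2$. On the unit ball, the derivatives of $D_\pm$ of orders 2, 3 and 4 are therefore at most $4e^2w/m\le\nu d/N$. So $D_\pm$ are admissible.

Let $z_\pm$ be the solutions at $\mu_j$, and put $b=u_1'z_+$. By (8), $b\ge a/(2m)$. Averaging over $\iota$ and $\zeta$ gives

$$|u_1'\nabla(D_+-D_-)(z_+)|=\frac{4w}{5N}\,\mathbb E\Big[\rho\,e^{-\xi'z_+}\big(\cosh(2\rho b)-\cosh(\rho b/2)\big)\Big]\ge\frac{3w\,b^2}{2eN}\,\mathbb E\rho^3.$$

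Here we used $\cosh(2s)-\cosh(s/2)\ge15s^2/8$. By Jensen's inequality, $\mathbb E\rho^3\ge2^{-3/2}$. So (9) gives $\|z_+-z_-\|\ge\kappa_3\,dN^{-3}$, and the output misses one of the two solutions by at least half this distance. ∎

These results determine the optimal error for Hessian evaluations in both regimes, for any fixed $M$ at least as large as the constant of Theorem 5.

- When $N$ exceeds a constant multiple of $d$, Theorems 1 and 5 match at order $dN^{-3}$.
- Otherwise, take $T_t=0$ and $\gamma=2M$ in Algorithm 1 and omit the probes. The proof of Lemma 4 and the same induction give error $O(N^{-2})$, once $N$ is large in terms of $M$. Theorem 5, applied with $\min(d,N)$ in place of $d$, matches this.

The minimax whole-path error is therefore

$$\Theta\big(N^{-2}\min(1,d/N)\big).$$

The exponent 2 of [13] is thus optimal exactly while the number of evaluations is at most of the order of the effective dimension.

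## 5 Extensions

**Kernel methods.** For a kernel matrix $K$, take the $x_i$ to be the rows of $K^{1/2}$. Then $p=n$ and $\|x_i\|^2=K_{ii}$. If $K_{ii}\le1$, section 3 applies to kernel logistic regression with any additional convex penalty, with constants independent of $n$.

**Other grids.** Condition (R1) was used only to ensure that $\|\hat\beta(\lambda)-\hat\beta(\lambda_t)\|\le r/2$ on each interval $[\lambda_t,\lambda_{t+1}]$. Theorem 1 holds for any grid of $N$ intervals with this property, whether or not it is equally spaced.

**Open questions.** Theorem 5 concerns the whole path. We do not know whether order 7 at the grid values is optimal with fewer than two evaluations per value. Part (b) covers only deterministic methods, so randomization might still help for a fixed analytic loss.
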